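\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem,fullpage,microtype,amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Mul}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Tng}{\mathcal{T}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\title{On the Limits of Error Bounds and Multiplier Methods for Pointwise Constraints in $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
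Kanzow and Steck showed that a primal-dual error bound gives the augmented Lagrangian method a linear rate and bounded penalty parameters. We determine how far this extends for constraints $Gx(\omega)+b\in Q$ in $L^2$, where $G$ and $b$ are constant and $Q\subseteq\R^m$ is closed and convex with polyhedral recession cone. The method is taken with exact subproblem solutions and unmodified multipliers. Its penalty parameters stay bounded for all smooth strongly monotone problems and all initial multipliers if and only if $b+\operatorname{range}G$ meets every exposed face of $Q$. In that case the second-order condition alone implies the error bound. Otherwise we construct strongly convex quadratic problems on which the general sublinear rate is sharp. This happens, even from the zero multiplier, when a box is written as two inequalities. Moreover, for every description of the $L^2$ box by continuously differentiable convex inequalities, the penalty parameters tend to infinity for generic quadratic objectives with Hessian near the identity.
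\par\addvspace{\baselineskip}}

{\small\noindent\textbf{Keywords.}
Augmented Lagrangian method, error bound, pointwise constraints, box constraints, lower bound, penalty parameter, mesh dependence.
\par\addvspace{\baselineskip}}

{\small\noindent\textbf{AMS subject classifications.} 49K, 49M, 65K, 90C.
\par\addvspace{\baselineskip}}

\section{Introduction}

We study variational inequalities (VIs) of the form
\begin{equation}\label{Eq:VI}
 \text{find }x\in M:=\{x\in X:g(x)\in K\}\text{ with}\quad (F(x),y-x)\ge0\quad\forall y\in M.
\end{equation}
Here $X$ and $H$ are real Hilbert spaces, $F:X\to X$ and $g:X\to H$ are given, and $K\subseteq H$ and $M$ are closed and convex. A feasible set has many descriptions $(g,K)$. Our question is which of them allow the augmented Lagrangian method (ALM) to converge linearly with bounded penalty parameters $\rho_k$.

For finite-dimensional nonlinear programs, the description matters little in this respect. The ALM converges linearly on solvable convex quadratic programs \cite{Delbos2005}. It does so locally on general programs under the second-order sufficient condition (SOSC) alone \cite{Fernandez2012}; see also \cite{Birgin2012} for the boundedness of $\rho_k$. Extensions to nonpolyhedral and composite problems are given in \cite{DeMarchi2023,Hang2023,KS2019}.

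In infinite dimensions, Kanzow and Steck \cite{KS} derived a local rate $O(1/\rho_k)$ and bounded penalty parameters from a primal-dual error bound. They proved the error bound under SOSC and a strict Robinson condition; see \cite{Boergens2019} for further developments. Their paper raises two issues. First, the strict Robinson condition forces the multiplier to be unique, and they note the lack of easily checked conditions without this restriction \cite[Section~3]{KS}. Second, a main reason why they admit sets $K$ other than cones is the box $u_a\le u\le u_b$ in $L^2$. Written as two inequalities, it violates Robinson's constraint qualification, see \cite[Remark~7.1]{KS} and \cite{Troeltzsch2010}. This shows that their theorem does not apply to that description. It leaves open whether the method actually suffers, and whether a better system of inequalities exists.

Our purpose is to answer these questions. Throughout, subproblems are solved exactly, and each multiplier is passed to the next iteration unchanged, as in the local theory of \cite{KS}. We first consider the constraint $Gx(\omega)+b\in Q$ in $L^2$, with a constant matrix $G$, a constant vector $b$, and a closed convex set $Q\subseteq\R^m$. The decisive property is the \emph{face condition}: the affine space $b+\operatorname{range}G$ meets every exposed face of $Q$. With $t_k:=\rho_0+\dots+\rho_{k-1}$, the results are as follows.
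\begin{itemize}
\item If the face condition holds and the recession cone of $Q$ is polyhedral, then SOSC implies the error bound, whether or not the multiplier is unique (Theorem~\ref{Thm:EB}).
\item If it fails, let $r$ be any positive nonincreasing function with $\int_1^\infty t\,r(t)^2\,dt<\infty$. There are a projection problem and an initial multiplier for which the KKT residual is eventually at least $r(t_k)$, for every nondecreasing penalty sequence (Theorem~\ref{Thm:Lower}). The integrability condition is sharp. For linear inequalities with a Slater point and no zero rows, the same bound holds from the zero multiplier for a strongly convex quadratic objective (Theorem~\ref{Thm:Zero}). The data of these examples lie in $L^2$ but are unbounded.
\item Let $P\subseteq\R^d$ be compact and convex with nonempty interior. Take any description of $\{x\in L^2:x(\omega)\in P\text{ a.e.}\}$ by a continuously differentiable convex inequality with values in an $L^2$ space. It may be nonlinear, nonlocal or redundant. Then $\rho_k\to\infty$ from the zero multiplier for generic quadratic objectives with Hessian near the identity (Theorem~\ref{Thm:Universal}).
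\end{itemize}
The first two results together characterize bounded penalty parameters (Theorem~\ref{Thm:Main}). The third shows that convex inequalities cannot replace the general sets $K$ of \cite{KS}.

Several ingredients are classical. Treating two-sided constraints with one multiplier goes back at least to Bertsekas \cite{Bertsekas1982}. The general upper bounds come from proximal point theory \cite{Guler1991,Rockafellar1976}, and our error bound rests on Hoffman's lemma \cite{Hoffman1952}. The lower bounds exploit phases in which multipliers drift at constant speed. Such phases are known as transient behavior in finite dimensions, see \cite{Boley2013} for the alternating direction method. We show that in $L^2$ they need never end. Slow convergence is also familiar for constraint operators with nonclosed range, but a constant matrix $G$ has closed range on $L^2$. Finally, the recent papers \cite{Essential2026,KanzowKrueger2026} relate error bounds for the feasible set to the existence or boundedness of multipliers. In our polyhedral examples, multipliers exist and the iterates are bounded; it is the rate that is lost.

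Section~\ref{Sec:Prelims} introduces the face condition, and Section~\ref{Sec:EB} derives the error bound from it. The method is stated in Section~\ref{Sec:Method}. Sections~\ref{Sec:Lower} and~\ref{Sec:Universal} contain the lower bounds. In Section~\ref{Sec:Applic} we treat an optimal control problem with Lipschitz bounds and the dependence on the mesh. Section~\ref{Sec:Final} concludes.

\textbf{Notation:} We write $(\cdot,\cdot)$ and $\|\cdot\|$ in Hilbert spaces, and $u\cdot v$ and $|u|$ in Euclidean spaces. For a closed convex set $S$, the symbols $P_S$, $\Nor_S$, $\Tng_S$, $S_\infty$ and $h_S$ stand for its projection, normal cone, tangent cone, recession cone and support function. Normal cones are empty outside $S$, and the distance to the empty set is $+\infty$. A superscript $\circ$ denotes the polar cone, and $v_+$, $v_-$ are the positive and negative parts of $v$. A measurable set $E$ has measure $|E|$ and characteristic function $\chi_E$.

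\section{Preliminaries}\label{Sec:Prelims}

\subsection{The KKT Conditions and Error Bounds}

Let $\Lag(x,\lambda):=F(x)+g'(x)^*\lambda$. A pair $(\bar x,\bar\lambda)$ is a \emph{KKT point} if $\Lag(\bar x,\bar\lambda)=0$ and $\bar\lambda\in\Nor_K(g(\bar x))$. We write $\Mul(\bar x)$ for the set of such multipliers $\bar\lambda$, and
\[
 \sigma(x,\lambda):=\|\Lag(x,\lambda)\|+\|g(x)-P_K(g(x)+\lambda)\|
\]
for the KKT residual. The \emph{error bound} holds at $\bar x$ if there is a $c>0$ with
\begin{equation}\label{Eq:EB}
 \|x-\bar x\|+\dist(\lambda,\Mul(\bar x))\le c\,\sigma(x,\lambda)
\end{equation}
whenever $\|x-\bar x\|$ and $\sigma(x,\lambda)$ are small enough. For affine $g$, SOSC at $\bar x$ means that there are $c,\eta>0$ with
\[
 (F'(\bar x)v,v)\ge c\|v\|^2\quad\text{whenever}\quad (F(\bar x),v)\le\eta\|v\|\ \text{ and }\ g'(\bar x)v\in\Tng_K(g(\bar x)).
\]
We need the following special cases of \cite[Theorems~3.1 and~3.2]{KS}.

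\begin{thm}[Kanzow and Steck]\label{Thm:KS}
Let $F$ be continuously differentiable, $g$ continuous and affine, and $(\bar x,\bar\lambda)$ a KKT point.
\begin{enumerate}
\item The error bound holds if and only if there is a $c>0$ such that all solutions of
\begin{equation}\label{Eq:Pert}
 \Lag(x,\lambda)=\alpha,\qquad\lambda\in\Nor_K(g(x)-\beta)
\end{equation}
with $x$ near $\bar x$ and $(\alpha,\beta)$ near $0$ satisfy $\|x-\bar x\|+\dist(\lambda,\Mul(\bar x))\le c(\|\alpha\|+\|\beta\|)$.
\item If $g$ is the identity and SOSC holds, then the error bound holds.
\end{enumerate}
\end{thm}

\subsection{Pointwise Constraints and the Face Condition}

Let $\Omega:=(0,1)$, $G\in\R^{m\times d}$ and $b\in\R^m$, and let $Q\subseteq\R^m$ be closed and convex. The \emph{pointwise setting} is
\begin{equation}\label{Eq:Setting}
 X=L^2(\Omega;\R^d),\quad H=L^2(\Omega;\R^m),\quad g(x)=Gx+b,\quad K=L^2(\Omega;Q),
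\end{equation}
where $L^2(\Omega;Q)$ consists of the functions with values in $Q$ almost everywhere. Put
\[
 Y:=b+\operatorname{range}G,\qquad P:=\{u\in\R^d:Gu+b\in Q\},\qquad\Lambda:=Q_\infty^\circ .
\]
We assume $P\neq\emptyset$. Then $M=L^2(\Omega;P)$. Projections onto $K$ and $M$ act pointwise, and hence their normal cones are given pointwise as well. Every normal vector of $Q$ lies in $\Lambda$.

\begin{dfn}
The \emph{face condition} holds if $Y$ meets every nonempty exposed face of $Q$. In other words, whenever $\nu\in\Nor_Q(y)$ for some $y\in Q$, there is a $u\in P$ with $\nu\in\Nor_Q(Gu+b)$.

A vector $\nu\in\R^m$ is \emph{remote}, with constant $\theta>0$, if
\[
 \lambda\in\Nor_Q(s)\ \text{ and }\ |\lambda-\nu|\le\theta\quad\Longrightarrow\quad\dist(s,Y)\ge\theta .
\]
\end{dfn}

\noindent
The face condition holds if $G$ is surjective. It also holds, for any $G$, if $Q$ is a cone and $b=0$. For inequalities $Gu+b\le0$, that is, for $Q=-\R^m_+$, it says that $Gu+b=0$ is solvable. Thus it holds for the description $u\in[-1,1]$ and fails for the description $u-1\le0$, $-u-1\le0$.

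\begin{lem}\label{Lem:Face}
The face condition is equivalent to
\begin{equation}\label{Eq:Decomp}
 Q=(Q\cap Y)+Q_\infty .
\end{equation}
If it fails, there are $y\in Q$, $\bar u\in P$ and a remote vector $\nu\in\Nor_Q(y)$ with $G^T\nu\in\Nor_P(\bar u)$.
\end{lem}
\begin{proof}
Suppose \eqref{Eq:Decomp} holds and $\nu\in\Nor_Q(y)$. Write $y=y_0+z$ with $y_0\in Q\cap Y$ and $z\in Q_\infty$. Then $\nu\cdot z\le0$ because $\nu\in\Lambda$, and $\nu\cdot z\ge0$ because $y_0\in Q$. Hence $\nu\cdot z=0$ and $\nu\in\Nor_Q(y_0)$.

Now suppose that $Q':=(Q\cap Y)+Q_\infty$ is a proper subset of $Q$. Let $W:=Q_\infty\cap(-Q_\infty)=\Lambda^\perp$. If $z$ is a recession direction of $Q\cap Y$ and $-z\in Q_\infty$, then $z\in W\cap\operatorname{range}G$, so $z$ lies in the lineality spaces of both summands of $Q'$. Therefore $Q'$ is closed \cite[Cor.~9.1.1]{Rockafellar1970}.

The sets $Q$ and $Q'$ have the same recession cone. Hence the domains of $h_Q$ and $h_{Q'}$ both have closure $\Lambda$ and relative interior $\operatorname{ri}\Lambda$. A closed convex function is determined by its values on the relative interior of its domain, so there is a $\nu\in\operatorname{ri}\Lambda$ with
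\begin{equation}\label{Eq:Gap}
 h_{Q'}(\nu)<h_Q(\nu).
\end{equation}
Both functions are subdifferentiable at $\nu$, which means that both suprema are attained \cite[Thm.~23.4, Cor.~23.5.3]{Rockafellar1970}. Since $\nu\in\Lambda$, the supremum over $Q'$ is attained in $Q\cap Y$. This gives $y$ and $\bar u$.

Assume that $\nu$ is not remote. Then there are $\lambda_j\in\Nor_Q(s_j)$ with $\lambda_j\to\nu$ and $\dist(s_j,Y)\to0$. The projections $s_j'$ of $s_j$ onto $W^\perp$ also lie in $Q$ and satisfy $\lambda_j\in\Nor_Q(s_j')$.

If $\{s_j'\}$ were unbounded, normalizing $\lambda_j\cdot(s_j'-y)\ge0$ would give a unit vector $z\in Q_\infty\cap W^\perp$ with $\nu\cdot z\ge0$. The function $\lambda\mapsto\lambda\cdot z$ is nonpositive on $\Lambda$, and $\nu\in\operatorname{ri}\Lambda$, so it would vanish on $\Lambda$. Then $z\in W$, which is impossible.

Thus $\{s_j'\}$ has an accumulation point $s\in Q\cap(Y+W)$, and $\nu\in\Nor_Q(s)$. Adding an element of $W$ to $s$ gives a maximizer of $\nu$ over $Q$ that lies in $Y$. This contradicts \eqref{Eq:Gap}. So $\nu$ is remote, and in particular the face it exposes misses $Y$.
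\end{proof}

\section{Error Bounds under the Face Condition}\label{Sec:EB}

Under the face condition, all estimates can be reduced to the recession cone of $Q$. They are then independent of the size of the vectors involved, and can therefore be integrated over $\Omega$.

\begin{thm}\label{Thm:EB}
In the setting \eqref{Eq:Setting}, let $Q_\infty$ be polyhedral and let the face condition hold. Let $F$ be continuously differentiable and let $\bar x$ solve \eqref{Eq:VI}. Then
\begin{equation}\label{Eq:Mult}
 \Mul(\bar x)=\{\lambda\in L^2(\Omega;\Lambda):F(\bar x)+G^T\lambda=0\}\neq\emptyset .
\end{equation}
If SOSC holds at $\bar x$, then so does the error bound \eqref{Eq:EB}.
\end{thm}
\begin{proof}
\emph{The dual estimate.} By \eqref{Eq:Decomp},
\[
 \Nor_Q(Gu+b)=\{\lambda\in\Lambda:G^T\lambda\in\Nor_P(u)\}\quad\text{for all }u\in P.
\]
Since $-F(\bar x)\in\Nor_P(\bar x)$ almost everywhere, the equality in \eqref{Eq:Mult} follows. By the Farkas lemma, $\Nor_P(u)\subseteq(G^{-1}Q_\infty)^\circ=G^T\Lambda$. Hoffman's lemma \cite{Hoffman1952} gives a $\kappa>0$ with
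\[
 \dist\bigl(\lambda,\{\lambda'\in\Lambda:G^T\lambda'=p\}\bigr)\le\kappa|G^T\lambda-p|\quad\text{for all }\lambda\in\Lambda,\ p\in G^T\Lambda .
\]
We apply this pointwise with $p=-F(\bar x)$. Here and below, nearest points are measurable because the sets involved are the values of a multifunction with closed graph \cite[Chapter~14]{RW1998}. Taking $\lambda=0$ shows that $\Mul(\bar x)\neq\emptyset$. In general we obtain
\begin{equation}\label{Eq:DualEB}
 \dist(\lambda,\Mul(\bar x))\le\kappa\|F(\bar x)+G^T\lambda\|\quad\text{for all }\lambda\in L^2(\Omega;\Lambda).
\end{equation}

\emph{Removing the perturbation of the constraint.} For $\lambda\in\R^m$, let $\Pi(\lambda):=\{u\in P:G^T\lambda\in\Nor_P(u)\}$. We claim that, after enlarging $\kappa$,
\begin{equation}\label{Eq:Remove}
 \lambda\in\Nor_Q(Gu+b-\beta)\quad\Longrightarrow\quad\dist(u,\Pi(\lambda))\le\kappa|\beta| .
\end{equation}
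Write $Gu+b-\beta=Gu_0+b+z$ with $u_0\in P$ and $z\in Q_\infty$. As in Lemma~\ref{Lem:Face}, we have $u_0\in\Pi(\lambda)$ and $z\in Z:=Q_\infty\cap\lambda^\perp$. Hence $\dist(G(u-u_0),Z)\le|\beta|$. The cone $Z$ is one of the finitely many faces of $Q_\infty$. By Hoffman's lemma, with a constant independent of $\lambda$, there is a $v$ with $Gv\in Z$ and $|u-u_0-v|\le\kappa|\beta|$. Since $u_0+v\in\Pi(\lambda)$, the claim follows.

\emph{The error bound.} Let $(x,\lambda)$ solve \eqref{Eq:Pert}, with $x$ near $\bar x$ and $(\alpha,\beta)$ small. By \eqref{Eq:Remove}, there is an $x'\in M$ with $\|x-x'\|\le\kappa\|\beta\|$ and $G^T\lambda\in\Nor_M(x')$.

Consider the description of $M$ by the identity and the set $M$ itself. It satisfies SOSC, because $v\in\Tng_M(\bar x)$ implies $Gv\in\Tng_K(g(\bar x))$. Its residual at $(x',G^T\lambda)$ equals $\|\alpha+F(x')-F(x)\|$. As $F$ is locally Lipschitz, Theorem~\ref{Thm:KS}(b) bounds $\|x'-\bar x\|$, and hence $\|x-\bar x\|$, by a multiple of $\|\alpha\|+\|\beta\|$. Furthermore, \eqref{Eq:DualEB} gives $\dist(\lambda,\Mul(\bar x))\le\kappa\|\alpha+F(\bar x)-F(x)\|$. Theorem~\ref{Thm:KS}(a) now yields the error bound.
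\end{proof}

\section{The Augmented Lagrangian Method}\label{Sec:Method}

We state the method for general Hilbert spaces, since we will also apply it at single points $\omega$ and to nonlinear constraints.

\begin{asm}\label{Asm:Convex}
The map $F$ is continuous and strongly monotone with modulus $\mu>0$, and $g$ is continuously differentiable. Either $g$ is affine, or $H$ is an $L^2$ space, $K$ is its nonpositive cone, and $g$ is convex for the almost everywhere order.
\end{asm}

\noindent
A \emph{penalty sequence} is a nondecreasing sequence of positive numbers $\rho_k$. We put $t_k:=\sum_{j<k}\rho_j$.

\begin{alg}[Exact augmented Lagrangian method]\label{Alg:ALM}
Given $\lambda^0\in H$, compute for $k=0,1,\dots$ the solution $(x^{k+1},\lambda^{k+1})$ of
\[
 \Lag(x^{k+1},\lambda^{k+1})=0,\qquad\lambda^{k+1}=\rho_k(\operatorname{id}-P_K)\bigl(g(x^{k+1})+\lambda^k/\rho_k\bigr).
\]
\end{alg}

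\noindent
Under Assumption~\ref{Asm:Convex}, $x^{k+1}$ is the zero of $F$ plus the gradient of a convex $C^1$ function. It therefore exists and is unique. Put
\[
 \beta^{k+1}:=(\lambda^{k+1}-\lambda^k)/\rho_k,\qquad V_k:=\|\beta^k\|,\qquad\sigma_k:=\sigma(x^k,\lambda^k).
\]
The \emph{standard rule}, with parameters $\rho_0>0$, $\gamma>1$ and $\tau\in(0,1)$, sets $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

If a multiplier exists, then $\{\lambda^k\}$ is bounded by the next lemma. With the standard rule, the iteration is then an instance of \cite[Algorithm~4.1]{KS} whose safeguarding set is a sufficiently large ball. The lemma collects standard facts, cf.\ \cite{Rockafellar1976}; part (e) is due to G\"uler \cite{Guler1991}.

\begin{lem}\label{Lem:Basic}
Let Assumption~\ref{Asm:Convex} hold.
\begin{enumerate}
\item $\sigma_k\le V_k$ and $V_{k+1}\le V_k$ for $k\ge1$.
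\item If $(\bar x,\bar\lambda)$ is a KKT point, then
\[
 \|\lambda^{k+1}-\bar\lambda\|^2+\rho_k^2V_{k+1}^2+2\mu\rho_k\|x^{k+1}-\bar x\|^2\le\|\lambda^k-\bar\lambda\|^2 .
\]
In particular, $x^k\to\bar x$ and $V_k\to0$.
\item Let $\{\tilde\lambda^k\}$ be generated with the same $\lambda^0$ and $\{\rho_k\}$, but with $g+\delta$ in place of $g$, where $\delta\in H$. Then $\|\lambda^k-\tilde\lambda^k\|\le t_k\|\delta\|$.
\item If the standard rule gives $\rho_*:=\sup_k\rho_k<\infty$, then $V_k=O(\tau^k)$ and the iterates converge to a KKT point $(\bar x,\lambda^\infty)$. Moreover, $\|\lambda^k-\lambda^\infty\|\le c_0\rho_*V_k$ for $k\ge1$, where $c_0:=(1-\tau)^{-1}+(\gamma-1)^{-1}$.
\item If $F=f'$ is a gradient and $(\bar x,\bar\lambda)$ is a KKT point, then
\begin{equation}\label{Eq:Guler}
 \sum_{k\ge1}(t_k^2-t_{k-1}^2)V_k^2\le\|\lambda^0-\bar\lambda\|^2 .
\end{equation}
In particular, $t_kV_k\le\|\lambda^0-\bar\lambda\|$.
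\end{enumerate}
\end{lem}
\begin{proof}
For $k\ge1$, the triple $(x^k,\lambda^k,\beta^k)$ solves \eqref{Eq:Pert} with $\alpha=0$. Any two such triples satisfy
\begin{equation}\label{Eq:Mono}
 (\lambda-\lambda',\beta-\beta')\le(\lambda-\lambda',g(x)-g(x'))\le-\mu\|x-x'\|^2 .
\end{equation}
The first inequality is the monotonicity of $\Nor_K$. The second uses the convexity of $(\lambda,g(\cdot))$ and $(\lambda',g(\cdot))$ and the strong monotonicity of $F$.

(a) The map $y\mapsto y-P_K(y+\lambda^k)$ is nonexpansive and vanishes at $g(x^k)-\beta^k$, so $\sigma_k\le V_k$. For consecutive iterates, \eqref{Eq:Mono} gives $(\beta^{k+1},\beta^{k+1}-\beta^k)\le0$.

(b) Expand the squared norm of $\lambda^k-\bar\lambda=(\lambda^{k+1}-\bar\lambda)-\rho_k\beta^{k+1}$ and use \eqref{Eq:Mono}.

(c) By \eqref{Eq:Mono}, the map $\lambda^k\mapsto\lambda^{k+1}$ is nonexpansive. A step for $g+\delta$ from $\tilde\lambda^k$ is a step for $g$ from $\tilde\lambda^k+\rho_k\delta$. The claim follows by induction.

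(d) The test $V_{j+1}\le\tau V_j$ fails only finitely often, so $V_k=O(\tau^k)$. Consider the sum $\sum_{j\ge k}\rho_jV_{j+1}$. By (a), the indices at which the test holds contribute at most $\rho_*V_k/(1-\tau)$. Along the other indices $\rho_j$ grows geometrically, so they contribute at most $\rho_*V_k/(\gamma-1)$. Hence $\{\lambda^k\}$ converges with the stated bound. By \eqref{Eq:Mono}, $\{x^k\}$ is a Cauchy sequence, and the limit is a KKT point by continuity.

(e) The convex function $D(\lambda):=h_K(\lambda)-\inf_x\{f(x)+(\lambda,g(x))\}$ has the subgradient $-\beta^k$ at $\lambda^k$ and the subgradient $0$ at $\bar\lambda$. With $D_k:=D(\lambda^k)-D(\bar\lambda)\ge0$ for $k\ge1$, this gives
\begin{align*}
 2\rho_kD_{k+1}+\rho_k^2V_{k+1}^2&\le\|\lambda^k-\bar\lambda\|^2-\|\lambda^{k+1}-\bar\lambda\|^2&&(k\ge0),\\
 D_{k+1}-D_k+\rho_kV_{k+1}^2&\le0&&(k\ge1).
\end{align*}
Multiply the second inequality by $2t_k$ and sum both over $k$ to get \eqref{Eq:Guler}. The last claim follows from (a).
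\end{proof}

\noindent
In the monotone case, the conclusions of \cite[Theorem~6.4]{KS} do not require a unique multiplier.

\begin{lem}\label{Lem:Linear}
Let Assumption~\ref{Asm:Convex} hold, and let the solution $\bar x$ have a multiplier and satisfy \eqref{Eq:EB}. Then, for all large $k$,
\[
 \|x^{k+1}-\bar x\|+\dist(\lambda^{k+1},\Mul(\bar x))\le\frac{c}{\rho_k}\dist(\lambda^k,\Mul(\bar x)),
\]
and the standard rule keeps $\{\rho_k\}$ bounded.
\end{lem}
\begin{proof}
By Lemma~\ref{Lem:Basic}(a) and (b), the error bound applies for large $k$ and gives $\|x^k-\bar x\|+\dist(\lambda^k,\Mul(\bar x))\le cV_k$. Part (b) also gives $\rho_kV_{k+1}\le\dist(\lambda^k,\Mul(\bar x))$. These two inequalities imply the estimate, as well as $V_{k+1}\le cV_k/\rho_k$. So no increase occurs once $k$ is large and $\rho_k\ge c/\tau$.
\end{proof}

\section{Lower Bounds for the Rate of Convergence}\label{Sec:Lower}

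We return to the setting \eqref{Eq:Setting}. Throughout this section, $r,\psi:[1,\infty)\to(0,\infty)$ are arbitrary nonincreasing functions with
\begin{equation}\label{Eq:Rates}
 \int_1^\infty t\,r(t)^2\,dt<\infty,\qquad\lim_{t\to\infty}\psi(t)=0 .
\end{equation}
An example is $r(t)=1/(t\log(1+t))$. We construct problems on which every penalty sequence gives
\begin{equation}\label{Eq:Slow}
 \sigma_k\ge r(t_k)\quad\text{and}\quad\dist(\lambda^k,\Mul(\bar x))\ge\psi(t_k)\quad\text{for all large }k .
\end{equation}
We may assume $r(t)\ge t^{-2}$. Then \eqref{Eq:Slow} forces $\rho_k\to\infty$ under the standard rule, since otherwise $t_k=O(k)$ and $\sigma_k=O(\tau^k)$.

The condition on $r$ cannot be weakened for strongly convex minimization problems with a multiplier. Indeed, if $\sigma_k\ge r(t_k)$ eventually holds for a constant penalty sequence, then \eqref{Eq:Guler} implies that the integral in \eqref{Eq:Rates} is finite.

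\subsection{Failure of the Face Condition}

The idea is to place large multiples of a remote vector on small sets. By Lemma~\ref{Lem:Basic}(c), the method can remove them only at bounded speed.

\begin{lem}\label{Lem:Tail}
For every interval $I\subseteq\Omega$ there is a nonnegative $\varphi\in L^2(I)$ such that, for every $C>0$, the sets $I_t:=\{\varphi\ge Ct\}$ satisfy
\[
 |I_t|^{1/2}/r(t)\to\infty\quad\text{and}\quad\|\varphi\chi_{I_t}\|/\psi(t)\to\infty\quad\text{as }t\to\infty .
\]
\end{lem}
\begin{proof}
The numbers $a_j:=4^jr(2^j)^2+\psi(2^j)^2-\psi(2^{j+1})^2$, $j\ge0$, are summable by \eqref{Eq:Rates}. Choose positive $n_j\uparrow\infty$ with $\sum_jn_ja_j<\infty$, and put $w_j:=\sum_{i\le j}2^{i-j}n_ia_i$. Then $\sum_jw_j<\infty$ and $w_{j+l}\ge2^{-l}n_ja_j$.

For a small $c>0$, let $\varphi:=2^j$ on disjoint subintervals of length $c4^{-j}w_j$, and $\varphi:=0$ elsewhere. Then $\varphi\in L^2(I)$. Given $C$, take $l\ge1$ with $2^{l-1}\ge C$. For $2^j\le t<2^{j+1}$, the set $I_t$ contains $\{\varphi\ge2^{j+l}\}$. Therefore
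\[
 |I_t|\ge c\,8^{-l}n_j\,r(t)^2,\qquad\|\varphi\chi_{I_t}\|^2\ge c\sum_{i\ge j}w_{i+l}\ge c\,2^{-l}n_j\,\psi(t)^2 .\qedhere
\]
\end{proof}

\noindent
Every positive multiple of $\varphi$ has the same property.

\begin{lem}\label{Lem:Transfer}
Let $\varphi$ be as in Lemma~\ref{Lem:Tail}, and let $\nu$ be remote with constant $\theta$. Suppose that, for some $C_1\ge0$ and all large $k$,
\[
 |\lambda^k-\varphi\nu|\le\tfrac12\theta\varphi+C_1t_k\quad\text{a.e.\ on }I .
\]
Then \eqref{Eq:Slow} holds.
\end{lem}
\begin{proof}
Let $C:=4+4C_1/\theta$, and let $k$ be large, with $t_k\ge1$. On $I_{t_k}$ we have $\varphi\ge4$ and $|\lambda^k-\varphi\nu|\le\frac34\theta\varphi$.

At a point of this set, put $s:=P_Q(g(x^k)+\lambda^k)$ and $e:=g(x^k)-s$. Then $\lambda^k+e\in\Nor_Q(s)$. If $|e|<\theta$, then $|(\lambda^k+e)/\varphi-\nu|\le\theta$, and so $\dist(s,Y)\ge\theta$. This is impossible because $g(x^k)$ takes its values in $Y$. Hence $|e|\ge\theta$ on $I_{t_k}$, and $\sigma_k\ge\theta|I_{t_k}|^{1/2}$.

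Every $\bar\lambda\in\Mul(\bar x)$ is pointwise normal to $Q$ at a point of $Y$. Thus $|\bar\lambda-\varphi\nu|\ge\theta\varphi$ on $I$, and $\|\lambda^k-\bar\lambda\|\ge\frac14\theta\|\varphi\chi_{I_{t_k}}\|$. Lemma~\ref{Lem:Tail} completes the proof.
\end{proof}

\begin{thm}\label{Thm:Lower}
In the setting \eqref{Eq:Setting}, suppose that the face condition fails, and let $r,\psi$ be as in \eqref{Eq:Rates}. For every $\varepsilon>0$ there are $c\in X$ and $\lambda^0\in H$ with $\|\lambda^0\|\le\varepsilon$ such that Algorithm~\ref{Alg:ALM}, applied to $F(x)=x-c$, satisfies \eqref{Eq:Slow} for every penalty sequence. The standard rule gives $\rho_k\to\infty$.
\end{thm}
\begin{proof}
Take $\nu,y,\bar u$ from Lemma~\ref{Lem:Face}. Take $\varphi$ from Lemma~\ref{Lem:Tail} with $I=\Omega$, scaled so that $\|\varphi\nu\|\le\varepsilon$. Put $c:=\bar u+\varphi G^T\nu$ and $\lambda^0:=\varphi\nu$. The solution of the VI is $\bar x\equiv\bar u$.

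For almost every $\omega$, the values of the iterates are the iterates of a problem in $\R^d$. Shift the constraint of that problem by $\delta:=y-G\bar u-b$. Then $(\bar u,\varphi(\omega)\nu)$ is a KKT point of the shifted problem, whose multiplier sequence is therefore constant. Lemma~\ref{Lem:Basic}(c) gives $|\lambda^k-\varphi\nu|\le t_k|\delta|$ almost everywhere, and Lemma~\ref{Lem:Transfer} applies.
\end{proof}

\noindent
If $Q$ is a polyhedron, then $G^T\nu=G^T\bar\nu$ for some $\bar\nu\in\Nor_Q(G\bar u+b)$. In that case $\varphi\bar\nu$ is a multiplier, at distance $O(\varepsilon)$ from $\lambda^0$. We now obtain the announced characterization.

\begin{thm}\label{Thm:Main}
In the setting \eqref{Eq:Setting}, let $Q_\infty$ be polyhedral, and consider Algorithm~\ref{Alg:ALM} with the standard rule for fixed $\rho_0,\gamma,\tau$. The following are equivalent.
\begin{enumerate}
\item The face condition holds.
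\item For every continuously differentiable $F$, each solution of \eqref{Eq:VI} that satisfies SOSC has a multiplier and satisfies the error bound.
\item The sequence $\{\rho_k\}$ is bounded for every strongly monotone, continuously differentiable $F$ and every $\lambda^0$.
\item The sequence $\{\rho_k\}$ is bounded for $F(x)=x-c$, every $c\in X$ and every $\lambda^0$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{Thm:EB} gives (a)$\Rightarrow$(b). For $F$ as in (c), the VI has a solution and SOSC holds there, so Lemma~\ref{Lem:Linear} gives (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(d) is trivial, and (d)$\Rightarrow$(a) follows from Theorem~\ref{Thm:Lower}.
\end{proof}

\subsection{Inequality Constraints and the Zero Initial Multiplier}

In Theorem~\ref{Thm:Lower}, the remote vector is supplied through $\lambda^0$. For inequalities, the method can produce it by itself.

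\begin{thm}\label{Thm:Zero}
In the setting \eqref{Eq:Setting}, let $Q=-\R^m_+$. Assume that $G$ has no zero row, that $Gu_0+b<0$ for some $u_0$, and that $Gu+b=0$ has no solution. For $r,\psi$ as in \eqref{Eq:Rates}, there is a strongly convex quadratic objective, admitting a multiplier, such that Algorithm~\ref{Alg:ALM} with $\lambda^0=0$ satisfies \eqref{Eq:Slow} for every penalty sequence. The standard rule gives $\rho_k\to\infty$. If $P$ is bounded, the Hessian can be taken arbitrarily close to the identity.
\end{thm}
\begin{proof}
A vector $\nu\ge0$ is remote if no point of $Y$ vanishes on the support of $\nu$. Indeed, if $\lambda\in\Nor_Q(s)$ is close to $\nu$, then $s$ vanishes on that support, and disjoint affine subspaces of $\R^m$ have positive distance. We distinguish the two cases of Gordan's alternative. If $P$ is bounded, only the second can occur.

\emph{Case 1: there is a $z$ with $\nu:=Gz>0$.} Then $\nu$ is remote, as $0\notin Y$. We may take $z\perp\ker G$. Let $A$ be $G^TG$ plus the orthogonal projection onto $\ker G$, and let $p:=G^T\nu=Az$. The function $u\mapsto p\cdot u$ is bounded above on $P$, so it has a maximizer $\bar u$. With $\varphi$ from Lemma~\ref{Lem:Tail} for $I=\Omega$, define
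\[
 F(x):=A(x-\bar u)-\varphi p .
\]
The solution is $\bar x\equiv\bar u$, and a multiplier exists because $p\in G^T\Nor_Q(G\bar u+b)$.

For the shifted constraint $G(x-\bar u)\le0$, substitution shows that the iterates are $\bar u+\pi_k\varphi z$ and $(1-\pi_k)\varphi\nu$, where $\pi_k:=\prod_{j<k}(1+\rho_j)^{-1}\to0$. Applying Lemma~\ref{Lem:Basic}(c) pointwise gives
\[
 |\lambda^k-\varphi\nu|\le\pi_k|\nu|\varphi+t_k|G\bar u+b| ,
\]
and Lemma~\ref{Lem:Transfer} applies.

\emph{Case 2: there is a nonzero $\zeta\ge0$ with $G^T\zeta=0$.} Choose $i$ with $\zeta_i>0$. Let $p:=G^Te_i\ne0$, and let $\bar u$ maximize $p\cdot u$ over $P$. With $I:=(0,\frac12)$, identify a function $x$ on $\Omega$ with the pair $(x_1,x_2):=(x(\cdot+\frac12),x|_I)$ of functions on $I$. For $0<\varepsilon<|p|^{-2}$ and $\varphi$ from Lemma~\ref{Lem:Tail}, define
\begin{equation}\label{Eq:Coupled}
 A:=\begin{pmatrix}\operatorname{id}&\varepsilon pp^T\\ \varepsilon pp^T&\operatorname{id}\end{pmatrix},\qquad
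 \bar x:=(\bar u,u_0),\qquad F(x):=A(x-\bar x)-(\varphi p,0).
\end{equation}
As before, $\bar x$ is the solution and has a multiplier.

Let $(v^k,\eta^k)$ be the iterates, with $\eta^0=0$ and the same penalty sequence, for the finite-dimensional problem
\[
 \min_{v=(v_1,v_2)}\ \tfrac12v\cdot Av-p\cdot v_1\quad\text{s.t.}\quad Gv_1\le0,\quad Gv_2\le0 .
\]
Positive homogeneity and Lemma~\ref{Lem:Basic}(c) give
\begin{equation}\label{Eq:Model}
 |\lambda^k-\varphi\eta^k|\le C_1t_k\quad\text{a.e.\ on }I,\qquad C_1:=|(G\bar u+b,\,Gu_0+b)| .
\end{equation}
The finite-dimensional problem has the solution $v=0$ with multiplier $(e_i,0)$. By Lemma~\ref{Lem:Basic}(b), $\{\eta^k\}$ has an accumulation point, this point is a multiplier, and the whole sequence converges to it. Hence $\nu:=\lim_k\eta_2^k$ satisfies $\nu\ge0$ and $G^T\nu=0$.

We claim that
\begin{equation}\label{Eq:Persist}
 \zeta\cdot\eta_2^k\ge\zeta\cdot\eta_2^1>0\quad\text{for all }k\ge1 .
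\end{equation}
The first inequality follows from $\eta_2^{k+1}\ge\eta_2^k+\rho_kGv_2^{k+1}$ and $G^T\zeta=0$. For the second, note that $v:=v^1$ solves
\[
 v_1+\varepsilon(p\cdot v_2)p+\rho_0G^T(Gv_1)_+=p,\qquad v_2+\varepsilon(p\cdot v_1)p+\rho_0G^T(Gv_2)_+=0 .
\]
Suppose that $\zeta\cdot(Gv_2)_+=0$. Since $\zeta\cdot Gv_2=0$, the vector $Gv_2$ then vanishes on the support of $\zeta$, so $p\cdot v_2=0$. Multiplying the second equation by $v_2$ gives $v_2=0$, and hence $p\cdot v_1=0$. Multiplying the first by $v_1$ now gives $v_1=0$, and hence $p=0$. This contradiction proves \eqref{Eq:Persist}.

Thus $\nu\ne0$. Every $y\in Y$ satisfies $\nu\cdot y=\nu\cdot(Gu_0+b)<0$, so $\nu$ is remote. By \eqref{Eq:Model}, Lemma~\ref{Lem:Transfer} applies to $\lambda_2^k=\lambda^k|_I$.
\end{proof}

\begin{exm}[The split box]\label{Ex:Box}
Write $-1\le x\le1$ with $G=(1,-1)^T$ and $b=(-1,-1)^T$. In \eqref{Eq:Coupled}, take $p=\bar u=1$ and $u_0=\frac12$. The multiplier is unique, and here the primal iterates are slow as well:
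\begin{equation}\label{Eq:Primal}
 \|x^k-\bar x\|+\|x^{k-1}-\bar x\|\ge r(t_k)\quad\text{for all large }k .
\end{equation}
To see this, note that $\nu$ is a positive multiple of $(1,1)$. By \eqref{Eq:Model}, both components of $\lambda_2^k$ are positive on $\{\varphi\ge Ct_k\}$ when $C$ and $k$ are large. On that set,
\[
 G^T\lambda_2^k-G^T\lambda_2^{k-1}=2\rho_{k-1}x_2^k .
\]
Stationarity gives $|G^T\lambda_2^j|\le2|x^j-\bar x|$ pointwise. Since $\bar x_2=\frac12$, we obtain $|x^k-\bar x|+|x^{k-1}-\bar x|\ge(2+2/\rho_0)^{-1}$ on the same set. Lemma~\ref{Lem:Tail} yields \eqref{Eq:Primal}.

With $G=1$, $b=0$ and $Q=[-1,1]$, the same problem is solved at the rate $O(1/\rho_k)$ with bounded penalty parameters.
\end{exm}

\begin{exm}
The constraints $u_1\ge0$, $u_2\ge0$, $u_1+u_2\ge1$ fall under Case~1. Here $GX-K=H$, so Robinson's constraint qualification holds. The active gradients are linearly independent at every point of $P$, so the multiplier is unique. Even together with strong convexity, these properties do not prevent \eqref{Eq:Slow}.
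\end{exm}

\section{Arbitrary Descriptions by Convex Inequalities}\label{Sec:Universal}

One might hope to repair Example~\ref{Ex:Box} by weighting the inequalities, adding redundant ones, or using nonlinear or integral constraints. We now exclude all smooth convex choices of this kind.

Let $P\subseteq\R^d$ be compact and convex with nonempty interior, and let $X=L^2(\Omega;\R^d)$ and $M=L^2(\Omega;P)$. Fix $\varepsilon\in(0,1)$, $\rho_0>0$ and $\gamma>1$. Let $\mathcal D$ be the complete metric space of pairs $(A,c)$, where $c\in X$ and $A$ is a self-adjoint operator on $X$ with $\|A-\operatorname{id}\|\le\varepsilon$. Let $\mathcal R$ be the set of penalty sequences that start at $\rho_0$ and satisfy $\rho_{k+1}\le\gamma\rho_k$.

\begin{thm}\label{Thm:Universal}
Let $H$ be the $L^2$ space of any measure space, and let $K$ be its nonpositive cone. Let $g:X\to H$ be convex and continuously differentiable with $M=\{x:g(x)\le0\}$, and let $\{a_k\}$ be a positive null sequence. Then all $(A,c)$ in a dense $G_\delta$ subset of $\mathcal D$ have the following property. For $F(x)=Ax-c$, $\lambda^0=0$ and any penalty sequence in $\mathcal R$, there is no $\lambda^\infty\in H$ such that Algorithm~\ref{Alg:ALM} satisfies
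\[
 \|\lambda^k-\lambda^\infty\|=O(a_k).
\]
In particular, the standard rule gives $\rho_k\to\infty$ on a dense $G_\delta$ subset of $\mathcal D$.
\end{thm}
\begin{proof}
The last claim follows from the first with $a_k=\tau^k$, by Lemma~\ref{Lem:Basic}(d). We may assume that $\{a_k\}$ is nonincreasing. After a translation, $P$ lies between two balls around $0$ with radii $0<R_1\le R_2$.

Let $\mathcal D_N$ be the set of data for which some penalty sequence in $\mathcal R$ gives
\begin{equation}\label{Eq:DN}
 \|\lambda^l-\lambda^k\|\le Na_k\quad\text{for all }l\ge k\ge0 .
\end{equation}
By strong monotonicity, each iterate depends continuously on the data and on the preceding penalty parameters. Since $\mathcal R$ is compact in the product topology, $\mathcal D_N$ is closed. By Baire's theorem, it suffices to show that every $\mathcal D_N$ has empty interior.

Assume that $\mathcal D_N$ contains a nonempty open set $O$. A run with \eqref{Eq:DN} has $V_k\to0$, and its primal iterates converge by \eqref{Eq:Mono}. So its dual limit is a multiplier of norm at most $Na_0$.

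\emph{Step 1: a base problem.} Every datum has the form $(A,A\bar x+\bar p)$, where $\bar x$ is its solution and $\bar p\in\Nor_M(\bar x)$. Choose one in $O$ with $\|A-\operatorname{id}\|<\varepsilon$. We modify $(\bar x,\bar p)$ on two disjoint intervals, short enough for the datum to remain in $O$. On the first we use a boundary point of $P$ and a unit normal there. On the second, called $E$, we use $(0,0)$. Thus
\[
 \bar p\neq0,\qquad\bar x=\bar p=0\ \text{ on }E .
\]
Let $\Sigma:=\{g(\bar x)<0\}$ be the set of constraints that are inactive at $\bar x$.

Fix a unit vector $v\in\R^d$ and intervals $E_n\subseteq E$ with $|E_n|\to0$. The unit vectors $e_n:=|E_n|^{-1/2}\chi_{E_n}v$ converge weakly to $0$.

\emph{Step 2: two opposite combinations of inactive constraints.} We construct $\delta>0$, numbers $\epsilon_n\to0$ and bounded sequences $\nu_n^\pm\ge0$ in $H$, supported in $\Sigma$, such that
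\begin{equation}\label{Eq:Opposite}
 (\nu_n^\pm,g(x))\ge\pm\delta(e_n,x)-\epsilon_n(1+\|x\|)\quad\text{for all }x\in X .
\end{equation}
We treat the plus sign and omit it from the notation; for the minus sign, replace $v$ by $-v$.

Let $u$ maximize $v\cdot u$ over $P$, and put
\[
 \bar x_n:=\bar x+\chi_{E_n}u,\qquad p_n:=\bar p+\delta e_n\in\Nor_M(\bar x_n).
\]
Then $\bar x_n\to\bar x$. For a small fixed $\delta$ and all large $n$, the datum $(A,A\bar x_n+p_n)$ lies in $O$. Hence there are $\ell_n\ge0$ in $H$ with
\[
 \|\ell_n\|\le Na_0,\qquad g'(\bar x_n)^*\ell_n=p_n,\qquad\ell_n\,g(\bar x_n)=0\ \text{ a.e.}
\]
Put $\nu_n:=\ell_n\chi_\Sigma$ and $q_n:=g'(\bar x_n)^*\nu_n$. Convexity gives
\begin{equation}\label{Eq:Subgrad}
 (\nu_n,g(x))\ge(q_n,x-\bar x_n)\quad\text{for all }x\in X .
\end{equation}
In particular, $q_n\in\Nor_M(\bar x_n)$. The same argument for $\ell_n-\nu_n$ gives $p_n-q_n\in\Nor_M(\bar x_n)$.

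We have $(\nu_n,g(\bar x))=(\nu_n,g(\bar x)-g(\bar x_n))\to0$. Every weak accumulation point of $\{\nu_n\}$ is therefore nonnegative, supported in $\Sigma$ and orthogonal to $g(\bar x)$, so it vanishes. Thus $\nu_n\wto0$. Since $g'(\bar x_n)\to g'(\bar x)$, also $q_n\wto0$, and $(q_n,\bar x_n)\to0$. In view of \eqref{Eq:Subgrad}, it remains to prove that $\|q_n-\delta e_n\|\to0$.

First consider $E_n$. The convex function $\Phi:=(\ell_n-\nu_n,g(\cdot))$ is nonpositive on $M$ and vanishes at $\bar x$. Let $M_n$ be the set of elements of $M$ that agree with $\bar x$ outside $E_n$. If $\bar x+w\in M_n$, then also $\bar x-(R_1/R_2)w\in M_n$. Convexity therefore forces $\Phi=0$ on $M_n$. Since $\bar x_n\in M_n$, the gradient $\Phi'(\bar x_n)=p_n-q_n$ is orthogonal to $M_n-M_n$. Hence it is orthogonal to all bounded functions supported in $E_n$. This shows that $q_n=\delta e_n$ on $E_n$.

Outside $E_n$, both $q_n$ and $\bar p-q_n$ lie pointwise in $\Nor_P(\bar x)$. Every $q\in\Nor_P(w)$ satisfies $q\cdot w\ge R_1|q|$. Consequently,
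\[
 R_1|q_n|\le q_n\cdot\bar x\le\bar p\cdot\bar x\le R_2|\bar p|\quad\text{a.e.\ on }\Omega\setminus E_n .
\]
The integral of $q_n\cdot\bar x$ over this set equals $(q_n,\bar x)$, which tends to $0$. So $q_n\chi_{\Omega\setminus E_n}\to0$ in $L^1$, and by dominated convergence also in $L^2$. This proves \eqref{Eq:Opposite}.

\emph{Step 3: steering the first iterate.} Let $\Psi(x):=\rho_0g'(x)^*g(x)_+$, which is continuous. The first iterate $\hat x$ of the base problem solves $A(\hat x-\bar x)-\bar p+\Psi(\hat x)=0$. Since $\Psi(\bar x)=0$ and $\bar p\ne0$, we have $\hat x\ne\bar x$. For $0<\eta<\frac12\|\hat x-\bar x\|$, put
\[
 y_n:=\hat x+\eta e_n,\qquad z_n:=\bar p-A(y_n-\bar x)-\Psi(y_n).
\]
Then $\sup_n\|z_n\|\to0$ as $\eta\to0$. There is a self-adjoint operator $B_n$ with $B_n(y_n-\bar x)=z_n$ and $\|B_n\|=\|z_n\|/\|y_n-\bar x\|$, namely a multiple of a reflection.

Let $A_n:=A+B_n$, and fix $\eta$ so small that all data $(A_n,A_n\bar x+\bar p)$ lie in $O$. Each of them has the solution $\bar x$, and its first iterate is $y_n$.

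\emph{Step 4: the contradiction.} For these data, take runs $(x_n^k,\lambda_n^k)$ that satisfy \eqref{Eq:DN}. Their dual limits are multipliers at $\bar x$ and thus vanish on $\Sigma$. With $\hat\nu_n:=\nu_n^++\nu_n^-$, we get
\[
 (\hat\nu_n,\lambda_n^k)\le2N^2a_0a_k .
\]
By Lemma~\ref{Lem:Basic}(b), the points $x_n^k$ are bounded uniformly in $n$ and $k$. Fix $k\ge1$ and let $n\to\infty$. We have $\lambda_n^{j+1}\ge\lambda_n^j+\rho_jg(x_n^{j+1})$, with $\rho_j\le\gamma^j\rho_0$ in every run. Adding the two inequalities \eqref{Eq:Opposite} therefore gives
\[
 (\hat\nu_n,\lambda_n^k)\ge(\hat\nu_n,\lambda_n^1)-o(1).
\]
Since $\lambda_n^1=\rho_0g(y_n)_+$ and $(e_n,y_n)\to\eta$, we also have
\[
 (\hat\nu_n,\lambda_n^1)\ge(\nu_n^+,\lambda_n^1)\ge\rho_0(\nu_n^+,g(y_n))\ge\rho_0\delta\eta-o(1).
\]
It follows that $\rho_0\delta\eta\le2N^2a_0a_k$ for every $k\ge1$. This contradicts $a_k\to0$.
\end{proof}

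\section{Applications}\label{Sec:Applic}

The examples in Section~\ref{Sec:Lower} have unbounded data. We now show that the effect also occurs with Lipschitz bounds that touch, and in finite dimensions.

\subsection{An Optimal Control Problem}

We consider the problem of \cite[Section~7.1]{KS}. In this subsection, $\Omega\subseteq\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. Let $S$ be the solution operator of the Dirichlet problem for $-\Delta$. It is self-adjoint on $L^2(\Omega)$ and bounded from $L^2(\Omega)$ to $C(\bar\Omega)$ \cite{Troeltzsch2010}. For $\alpha>0$ and $f,y_d\in L^2(\Omega)$, the problem is
\[
 \min_{u\in L^2(\Omega)}\ \tfrac12\|S(u+f)-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad u_a\le u\le u_b .
\]
With $g(u)=u$, the standard rule keeps the penalty parameters bounded for all data, by Theorem~\ref{Thm:KS}(b) and Lemma~\ref{Lem:Linear}. We use instead the inequalities $(u-u_b,u_a-u)\le0$.

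\begin{thm}
Let $u_a,u_b$ be Lipschitz continuous, with $u_a<u_b$ almost everywhere and $u_a(\omega_0)=u_b(\omega_0)$ for some $\omega_0\in\Omega$. For every $\rho_0>0$ there is a nonempty open set of targets $y_d\in L^2(\Omega)$ with the following property. For some $c_1>0$, Algorithm~\ref{Alg:ALM} with $\lambda^0=0$ and any penalty sequence starting at $\rho_0$ satisfies
\[
 \|\lambda^k-\bar\lambda\|\ge c_1t_k^{-n/2}\quad\text{for all }k\ge1,
\]
where $\bar\lambda$ is the unique multiplier. The standard rule gives $\rho_k\to\infty$.
\end{thm}
\begin{proof}
We have $F(u)=Au-c$ with $A:=\alpha\operatorname{id}+S^2$ and $c:=S(y_d-Sf)$. If $\bar u$ is the solution and $\bar p:=c-A\bar u$, then $\bar\lambda=(\bar p_+,\bar p_-)$. Likewise $\lambda^1=(p_+,p_-)$, where $p:=\rho_0(u^1-v)$ and $v$ is the projection of $u^1$ onto the box. The first subproblem gives
\[
 p=\hat c-\rho_0(\rho_0+A)^{-1}Av,\qquad\hat c:=\rho_0(\rho_0+A)^{-1}c .
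\]
The operators $A$ and $(\rho_0+A)^{-1}$ are bounded on $L^\infty(\Omega)$ and on $C(\bar\Omega)$. For the inverse, this follows from $(\rho_0+\alpha)(\rho_0+A)^{-1}=\operatorname{id}-S^2(\rho_0+A)^{-1}$. Hence $|p-\hat c|+|\bar p-c|\le C_0$ almost everywhere, with $C_0$ independent of $y_d$. Moreover, the set of targets with
\[
 |\hat c(\omega_0)|>|c(\omega_0)|+C_0+1
\]
is open.

We show that this set is nonempty. There are eigenfunctions $\phi_1,\phi_2$ of $S$ for different eigenvalues with $\phi_1(\omega_0)=\phi_2(\omega_0)=1$. Otherwise the functional $w\mapsto(Sw)(\omega_0)$ would be represented by an element of a single eigenspace, and evaluation at $\omega_0$ would be $L^2$-bounded on $C_c^\infty(\Omega)$. Choose $y_d$ with $c=T(\phi_1-\phi_2)$. Then $c(\omega_0)=0$, whereas $\hat c(\omega_0)$ is a nonzero multiple of $T$. So a large $T$ will do.

For a target in this set, $|p|\ge|\bar p|+1$ almost everywhere near $\omega_0$. Adding the two components of the multiplier update gives
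\[
 \lambda_1^k+\lambda_2^k\ge|p|-t_k(u_b-u_a).
\]
By the Lipschitz property, $\lambda_1^k+\lambda_2^k\ge\bar\lambda_1+\bar\lambda_2+\frac12$ on a ball around $\omega_0$ whose radius is a fixed multiple of $1/t_k$. This proves the estimate. The last claim follows from Lemma~\ref{Lem:Basic}(d).
\end{proof}

\subsection{Dependence on the Mesh}

Equip $\R^N$ and $(\R^2)^N$ with the discrete $L^2$ norm $\|x\|^2=N^{-1}\sum_i|x_i|^2$. Let $\mathcal C_N$ be the class of problems on $[-1,1]^N$ with $F(x)=Ax-c$, where $A$ is symmetric with spectrum in $[\frac12,\frac32]$ and the solution satisfies $\|F(\bar x)\|\le1$. For both descriptions of the box, the multiplier is unique and has norm at most $1$.

\begin{thm}
Fix $\rho_0,\gamma,\tau$, and run Algorithm~\ref{Alg:ALM} with the standard rule and $\lambda^0=0$. If the box is written as $2N$ inequalities, then the supremum of $\sup_k\rho_k$ over $\mathcal C_N$ is of exact order $\sqrt N$ as $N\to\infty$. For $g(x)=x$ and $K=[-1,1]^N$, it is bounded independently of $N$.
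\end{thm}
\begin{proof}
\emph{Upper bounds.} Consider the inequality description. By Lemma~\ref{Lem:Basic}(b), $\|\lambda^k\|\le2$. So the two multipliers at any grid point have sum at most $3\sqrt N$. If both are positive after step $k$, their sum has decreased by $2\rho_k$. This is impossible when $\rho_k\ge2\sqrt N$. In that case $\lambda^{k+1}$ consists of the positive and negative parts of $-F(x^{k+1})$, and so
\begin{equation}\label{Eq:NoOverlap}
 \|\lambda^{k+1}-\bar\lambda\|\le\tfrac32\|x^{k+1}-\bar x\| .
\end{equation}
Together with \eqref{Eq:Mono}, this yields $\|\lambda^{k+1}-\bar\lambda\|\le\frac92V_{k+1}$. Lemma~\ref{Lem:Basic}(b) then gives $V_{k+2}\le9V_{k+1}/(2\rho_{k+1})$. Thus at most one more increase occurs once $\rho_k\ge\max\{2\sqrt N,\,9/(2\tau)\}$. For $g(x)=x$, inequality \eqref{Eq:NoOverlap} holds for every $k$, and the threshold is $9/(2\tau)$.

\emph{Lower bound.} On the first two coordinates, use the problem of Example~\ref{Ex:Box} with $\varepsilon=\frac12$ and the number $\sqrt N$ in place of $\varphi$. On the others, put $F_i(x)=x_i$. This problem belongs to $\mathcal C_N$, and its multiplier vanishes at the second coordinate.

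The vector $\eta^1$ in \eqref{Eq:Persist} depends only on $\rho_0$. By \eqref{Eq:Model} and \eqref{Eq:Persist}, there are therefore $c_1,c_2>0$, depending only on $\rho_0$, such that
\[
 \|\lambda^k-\bar\lambda\|\ge c_1\quad\text{whenever }k\ge1\text{ and }t_k\le2c_2\sqrt N .
\]
Let $\rho_*:=\sup_k\rho_k$. If $\rho_*>c_2\sqrt N$, we are done. Otherwise some $t_k$ lies in $[c_2\sqrt N,2c_2\sqrt N]$. For this $k$, Lemma~\ref{Lem:Basic}(d) and (e) give $c_1\le c_0\rho_*V_k\le c_0\rho_*/t_k$. Hence $\rho_*\ge c_1c_2\sqrt N/c_0$.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

For pointwise affine constraints with constant coefficients and a polyhedral recession cone, one finite-dimensional condition decides whether the multiplier method keeps its penalty parameters bounded on all smooth strongly monotone problems. The same condition decides whether SOSC implies the error bound. On this class, the error bound approach of \cite{KS} thus covers every constraint system for which its conclusion holds for all data. Outside it, the worst-case residual is governed by the general proximal point estimate \eqref{Eq:Guler}.

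Our lower bounds concern exact subproblem solutions and unmodified multipliers. They do not cover variants that clip the multipliers pointwise or cancel opposite multipliers between iterations. Two questions remain open. One is what must be added to the face condition when the recession cone is not polyhedral; Theorem~\ref{Thm:Lower} shows that the condition is still necessary there. The other is whether Theorem~\ref{Thm:Universal} extends to semidefinite descriptions.

\end{document}
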